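\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Cset}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Lbig}{\mathbb{L}}
\newcommand{\range}{\operatorname{range}}

\begin{document}

\begin{center}
\textbf{\Large A Direct Convergence Proof for Proportional-Integral\\[3pt] Distributed Optimization}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent This paper gives a short proof of the convergence theorem of Droge, Kawashima, and Egerstedt for continuous-time proportional-integral distributed optimization. Convexity prevents two solutions from moving apart. As a result, each solution is bounded, its speed never increases, and its disagreement is square integrable. One use of the chain rule then bounds the squared speed by a constant over $t$. The proof needs no invariance principle, no Lyapunov theorem, and no second derivatives. It covers all positive gains and all connected graphs, as well as the scalable form of the algorithm.

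\medskip
\noindent\textbf{\textit{Keywords}}\\ Distributed optimization, Proportional-integral control, Saddle-point dynamics
\end{abstract}

\section{Introduction}

A network of agents can minimize a sum of private costs if each agent follows its own gradient while feedback pulls it toward its neighbors. Proportional feedback alone leaves a steady-state error, which integral feedback removes, e.g.\ \cite{Wang,Gharesifard,Kia}. Droge, Kawashima, and Egerstedt \cite{Droge} obtained such a proportional-integral (PI) method by joining the consensus method to dual decomposition. Their main result, \cite[Theorems 3 and 4]{Droge}, says that zero velocity is globally asymptotically stable and that the network can rest only at the global minimum.

Existing proofs of such results fall mainly into two groups. The first takes a function that is merely nonincreasing, identifies the largest invariant set on which its derivative vanishes, and applies LaSalle's principle. The function is the squared speed in \cite{Droge}, and more often the squared distance to an equilibrium, e.g.\ \cite{Gharesifard,Kia,You,Ozaslan}. The second group constructs a strict Lyapunov function, verifies that it is positive definite and radially unbounded, and applies Lyapunov's theorem, e.g.\ \cite[Theorem 3.3]{NC} and \cite[Theorem 5.1]{Cherukuri}.

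We show that neither procedure is needed, because the stability half of the theorem does most of the work for the convergence half. Stability holds because the speed never increases. The squared speed is therefore at most its own time average, and the chain rule reduces that average to the disagreement between agents, which the proportional term controls. The ingredients are known, and the closest arguments are those of Niederl\"ander and Cort\'es \cite{NC} and Niederl\"ander \cite{Niederlander}. Our contribution is a combination that omits the Lyapunov analysis of the first and the strong convexity of the second.

Section \ref{sec:prelim} sets up the problem. Section \ref{sec:PI} gives the proof and compares it with earlier ones. The later sections are supplements: Section \ref{sec:dual} treats integral feedback alone, Section \ref{sec:scalable} treats agents that store only some of the variables, and Section \ref{sec:conclusion} concludes.

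\section{Preliminaries}
\label{sec:prelim}

This section recalls the costs, the network, and the dynamics of \cite{Droge}. Gradients are column vectors and $|\cdot|$ is the Euclidean norm.

\subsection{Problem formulation}

There are $N$ agents, agent $i$ knows a cost $f_i:\R^n\to\R$, and the goal is to solve
\begin{equation}
\label{eq:problem}
\min_{x\in\R^n}\ \sum_{i=1}^N f_i(x).
\end{equation}

\begin{assumption}
\label{as:convex}
Each $f_i$ is convex and continuously differentiable, and the total cost in (\ref{eq:problem}) is strictly convex.
\end{assumption}

\begin{assumption}
\label{as:exist}
The minimum in (\ref{eq:problem}) is attained at some $x^*\in\R^n$.
\end{assumption}

\begin{remark}
Assumption \ref{as:convex} is weaker than its counterpart in \cite{Droge}, which asks for two continuous derivatives. In Section \ref{sec:PI}, strict convexity serves only to make $x^*$ unique.
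\end{remark}

Agent $i$ holds a copy $x_i\in\R^n$ of the variable. The copies are stacked in $z\in\R^{Nn}$, with all first coordinates listed first, then all second coordinates, and so on. The function $f(z)=\sum_i f_i(x_i)$ is convex, so for all $y$ and $z$,
\begin{equation}
\label{eq:convex}
f(y)\ge f(z)+\nabla f(z)^T(y-z),
\qquad
(z-y)^T\bigl(\nabla f(z)-\nabla f(y)\bigr)\ge 0 .
\end{equation}
The second inequality follows from the first by exchanging $y$ and $z$ and adding.

\subsection{Networked multi-agent systems}

The agents communicate over an undirected graph $\G$ with $M$ edges.

\begin{assumption}
\label{as:connected}
Any two agents are joined by a path in $\G$.
\end{assumption}

Let $D\in\R^{N\times M}$ be the incidence matrix for any orientation of the edges, and put $\D=I_n\otimes D$ and $\Lbig=\D\D^T$. The vector $\D^Tz$ lists the differences between neighboring copies. By Assumption \ref{as:connected}, it vanishes exactly when all copies agree. Hence
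\begin{equation}
\label{eq:C}
\Cset:=\ker\D^T=\{x\otimes\mathbf 1 : x\in\R^n\},
\qquad
\Cset^\perp=\range\D ,
\end{equation}
and (\ref{eq:problem}) is the problem of minimizing $f$ over $\Cset$. Its unique solution is $z^*=x^*\otimes\mathbf 1$.

\subsection{PI control as a saddle-point method}

Fix gains $k_G,k_P,k_I'>0$ and write $k_I=(k_I')^2$. The PI method has state $w=(z,\mu)\in\R^{Nn}\times\R^{Mn}$ and dynamics
\begin{equation}
\label{eq:PI}
\dot z=-k_G\nabla f(z)-k_P\Lbig z-k_I'\D\mu,
\qquad
\dot\mu=k_I'\D^Tz .
\end{equation}
As noted in \cite{Droge}, these are the saddle-point dynamics $\dot z=-\nabla_zF$, $\dot\mu=\nabla_\mu F$ of \cite{Arrow} for the augmented Lagrangian
\[
F(z,\mu)=k_Gf(z)+k_I'z^T\D\mu+\frac{k_P}{2}z^T\Lbig z .
\]

An equilibrium exists. Indeed, $z^*$ minimizes $f$ over the subspace $\Cset$, so $\nabla f(z^*)\in\Cset^\perp=\range\D$. Choose $\mu^*$ with $k_I'\D\mu^*=-k_G\nabla f(z^*)$. Both right-hand sides in (\ref{eq:PI}) then vanish at $w^*=(z^*,\mu^*)$.

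From the theory of differential equations we use only the basic existence theorem: a continuous vector field on Euclidean space has a local solution from every point, and a maximal forward solution that stays bounded is defined for all $t\ge0$.

\section{PI distributed optimization}
\label{sec:PI}

We first prove stability, then identify the limit, and finally relate the argument to earlier work.

\subsection{Convergence to the global minimum}

The stability statement of \cite[Theorem 3]{Droge} concerns the velocity $(\dot z,\dot\mu)$. It is part (1) below. Part (2) is the corresponding statement for the state.

\begin{theorem}
\label{th:stable}
Under Assumptions \ref{as:convex}--\ref{as:connected}, system (\ref{eq:PI}) has a unique solution $w$ on $[0,\infty)$ from every initial state, and the following hold.
\begin{enumerate}
\item[(1)] The speed $|\dot w(t)|$ is nonincreasing, and $|\dot w(t)|^2\le K/t$ for all $t>0$, with a constant $K$ that depends on the initial state. In particular, $(\dot z,\dot\mu)=(0,0)$ is globally asymptotically stable.
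\item[(2)] The distance from $w(t)$ to each equilibrium is nonincreasing, and $w(t)$ converges to an equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $w$ and $\tilde w=(\tilde z,\tilde\mu)$ be two solutions. In the derivative of their squared distance, the two terms containing $k_I'$ cancel, leaving
\begin{equation}
\label{eq:distance}
\frac12\frac{d}{dt}|w-\tilde w|^2
=-k_G(z-\tilde z)^T\bigl(\nabla f(z)-\nabla f(\tilde z)\bigr)-k_P|\D^T(z-\tilde z)|^2 .
\end{equation}
Both terms on the right are nonpositive, the first by (\ref{eq:convex}). So the distance between two solutions never increases. This gives uniqueness and the first claim in (2).

Take $\tilde w=w^*$. Then $w$ stays in the closed ball $B$ of radius $r=|w(0)-w^*|$ about $w^*$, and so exists for all $t\ge0$. The last term of (\ref{eq:distance}) is now $-(k_P/k_I)|\dot\mu|^2$, and integration gives
\begin{equation}
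\label{eq:disagreement}
2\int_0^\infty|\dot\mu|^2\,ds\le\frac{k_I}{k_P}\,r^2 .
\end{equation}

Next take $\tilde w(t)=w(t+h)$ with $h>0$. Then $|w(t+h)-w(t)|/h$ is nonincreasing in $t$. Letting $h\to0$ shows that $|\dot w(t)|$ is nonincreasing.

By the chain rule, $\frac{d}{dt}F(w)=-|\dot z|^2+|\dot\mu|^2=2|\dot\mu|^2-|\dot w|^2$. Therefore
\begin{equation}
\label{eq:speed}
t\,|\dot w(t)|^2\le\int_0^t|\dot w|^2\,ds=2\int_0^t|\dot\mu|^2\,ds+F(w(0))-F(w(t)) .
\end{equation}
By (\ref{eq:disagreement}), the right side is at most $K=(k_I/k_P)r^2+F(w(0))-\min_BF$. This proves (1).

Finally, choose $t_k\to\infty$ such that $w(t_k)$ converges to some $\bar w\in B$. The vector field is continuous and $\dot w(t_k)\to0$, so $\bar w$ is an equilibrium. The distance $|w(t)-\bar w|$ is thus nonincreasing. It tends to zero along $t_k$, and hence as $t\to\infty$.
\end{proof}

The next statement contains \cite[Theorem 4]{Droge}. Its proof is the usual sufficiency argument for the Lagrange conditions of a convex problem.

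\begin{theorem}
\label{th:min}
Under Assumptions \ref{as:convex}--\ref{as:connected}, every equilibrium $(z,\mu)$ of (\ref{eq:PI}) has $z=z^*$. Consequently $x_i(t)\to x^*$ for every agent and every initial state.
\end{theorem}

\begin{proof}
The equation $\dot\mu=0$ gives $z\in\Cset$ and $\Lbig z=0$. The equation $\dot z=0$ then gives $\nabla f(z)\in\range\D=\Cset^\perp$. By (\ref{eq:convex}), $f(y)\ge f(z)$ for every $y\in\Cset$, so $z=z^*$. The last claim follows from Theorem \ref{th:stable}(2).
\end{proof}

\subsection{Connections to earlier proofs}

The decrease of distances, and the time shift that turns it into a decrease of speed, are classical for monotone operators \cite{Brezis}. The last paragraph of the proof of Theorem \ref{th:stable} is the finite-dimensional form of Opial's argument \cite{Opial}. The formula for $\frac{d}{dt}F$ is the ``Lagrangian identity'' of \cite{Niederlander}, where it is traced to Venets and to Fl\aa m and Ben-Israel. Three earlier proofs deserve a closer comparison.

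The first is the standard LaSalle proof. Kia, Cort\'es, and Mart\'inez \cite[Theorem 8]{Kia} give it for the same dynamics and convexity assumptions, in the variable $v=k_I'\D\mu$. A proof of this kind also starts from an equilibrium and (\ref{eq:distance}). It must then find the zero set of the derivative and the motions confined to that set. It ends with the invariance principle, which in turn rests on continuous dependence and the invariance of limit sets. The single line (\ref{eq:speed}) replaces all of these steps, and also yields a rate.

The second is due to Niederl\"ander and Cort\'es \cite[Theorem 3.3]{NC}, who also allow nonsmooth costs and inequality constraints. In our notation, their strict Lyapunov function is $F-F(w^*)$ plus half the squared distance to the set of equilibria. The idea of letting the proportional term absorb the positive part of $\frac{d}{dt}F$ is already present there. Their proof shows that the equilibrium set is compact, proves positive definiteness and coercivity by a Schur complement, differentiates the distance to the set, and applies Lyapunov's theorem. As stated, it requires $k_P>k_I$ and a constraint matrix of full row rank, which here means that $\G$ is a tree. These restrictions could be lifted by reweighting the function and restricting $\mu$ to a subspace. Our proof needs none of these steps, since it asks only that the continuous function $F$ be bounded below on a ball.

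The third is due to Niederl\"ander \cite[Theorem 3.1]{Niederlander}, who also combines the Lagrangian identity with the decrease of speed. He works without a proportional term and writes the identity as $|\dot w|^2=2|\dot z|^2+\frac{d}{dt}F$. He must then bound $\int|\dot z|^2$, and does so through strong convexity, which Assumption \ref{as:convex} does not provide. We eliminate $\dot z$ in favor of $\dot\mu$, whose integral is bounded by the same calculation that keeps the solution in $B$.

\subsection{Example}
\label{ssec:example}

Avoiding second derivatives also closes a gap. The proof in \cite{Droge} uses the claim that $k_G\nabla^2f(z)+k_P\Lbig$ is positive definite, which strict convexity does not guarantee. Take three agents on a line, with agent 2 in the middle, $n=1$, and
\begin{equation}
\label{eq:example}
f_1(x)=0,\qquad f_2(x)=x^4,\qquad f_3(x)=0 .
\end{equation}
All the assumptions of \cite{Droge} hold. At the optimum $z^*=0$, however, the matrix equals $k_P\Lbig$, which is singular. Theorems \ref{th:stable} and \ref{th:min} cover this example.

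\section{Dual decomposition}
\label{sec:dual}

Setting $k_P=0$ in (\ref{eq:PI}) gives the dual decomposition method of \cite[Theorems 1 and 2]{Droge}. This section shows that the same argument applies under an extra hypothesis, and that some extra hypothesis is necessary.

\subsection{Integral control}

\begin{theorem}
\label{th:integral}
Let $k_P=0$, let Assumptions \ref{as:convex}--\ref{as:connected} hold, and suppose that every $f_i$ is strictly convex. Then the conclusions of Theorems \ref{th:stable} and \ref{th:min} hold, with $\dot w(t)\to0$ in place of the bound $K/t$.
\end{theorem}

\begin{proof}
Positivity of $k_P$ was used only for (\ref{eq:disagreement}), so it suffices to show that $\dot w(t)\to0$. Since $f$ is now strictly convex, the continuous function
\[
\phi(z)=k_G(z-z^*)^T\bigl(\nabla f(z)-\nabla f(z^*)\bigr)
\]
is positive for $z\ne z^*$. By (\ref{eq:distance}), $2\int_0^\infty\phi(z)\,ds\le r^2$. Fix $\varepsilon>0$. The set of $z$ with $|z-z^*|\le r$ and $k_I|\D^Tz|^2\ge\varepsilon$ is compact and excludes $z^*$. Hence there is $c\ge0$ such that $|\dot\mu|^2\le\varepsilon+c\,\phi(z)$ along the solution. Now (\ref{eq:speed}) gives
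\[
t\,|\dot w(t)|^2\le2\varepsilon t+cr^2+F(w(0))-\min_BF .
\]
Divide by $t$, let $t\to\infty$, and then let $\varepsilon\to0$.
\end{proof}

\subsection{Example}

Return to (\ref{eq:example}) with $k_P=0$. The vector $u=(1,0,-1)^T$ satisfies $\Lbig u=u$, and $\nabla f$ vanishes on its multiples. Thus
\[
z(t)=\cos(k_I't)\,u,\qquad \mu(t)=\sin(k_I't)\,\D^Tu
\]
solves (\ref{eq:PI}) with constant nonzero speed. So \cite[Theorem 1]{Droge} fails if only the total cost in (\ref{eq:problem}) is strictly convex. Such oscillations are well known for saddle-point dynamics, e.g.\ \cite{Holding}.

\section{Scalable multi-agent formulation}
\label{sec:scalable}

In the scalable method of \cite[Section 6]{Droge}, coordinate $j$ is stored only by a nonempty set of agents, which includes all those whose costs depend on it. These agents are assumed to induce a connected subgraph, with incidence matrix $D_j$. The vector $z$ stacks the stored copies, and the dynamics are (\ref{eq:PI}) with $\D=\operatorname{diag}(D_1,\dots,D_n)$ and $\Lbig=\D\D^T$.

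The subspace $\Cset=\ker\D^T$ again consists of the vectors in which all copies of each coordinate agree. Minimizing $f$ over $\Cset$ is therefore again problem (\ref{eq:problem}), and its solution $z^*$ has every copy of coordinate $j$ equal to the $j$th coordinate of $x^*$. The identity $\Cset^\perp=\range\D$ holds for any matrix. No other property of the network was used, so Theorems \ref{th:stable} and \ref{th:min} hold with the same proofs, and every stored copy converges to its optimal value.

\section{Conclusion}
\label{sec:conclusion}

Convergence of PI distributed optimization follows from two derivatives: that of the distance between two solutions and that of the augmented Lagrangian. The first bounds the state and the accumulated disagreement, and makes the speed nonincreasing. The second turns these facts into decay of the speed. This proves the main result of \cite{Droge} for all positive gains and all connected graphs, with less smoothness and with a rate.

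\end{document}
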